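# SwLM: A Swept First-Order Lagrangian Method for Nonconvex Optimization with Many Constraints and No Constraint Qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu (2023) showed that a nonconvex problem with one Polyak-Łojasiewicz (PŁ) value-function constraint, relaxed by a tolerance $\delta$, can be solved to Karush-Kuhn-Tucker (KKT) residual $\epsilon$ in $O(\epsilon^{-2})$ iterations. The case of several constraints was left open. We determine its first-order complexity from a feasible start, without any constraint qualification. The answer is governed by the geometry of the set of admissible tolerances. It is $\Theta(\epsilon^{-2})$ when $\delta$ is drawn from an interval, $\Theta(\epsilon^{-1-1/\beta})$ when $\delta$ is drawn from a regular set of dimension $\beta$, and $\exp(\Theta(1/\epsilon))$ for a single worst-case $\delta$. All three rates follow from one characterization, tight up to constants, of the sets of tolerances that can be hard simultaneously. The upper bound comes from a single run that sweeps $\delta$ upward. It is independent of the dimension and the number of constraints, and it covers arbitrary smooth inequalities. The lower bound holds for all randomized algorithms, already with two lower-level functions that are strongly convex in one scalar variable.

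## 1 Introduction

We study problems in which several lower-level objectives must each be nearly minimized:

$$\min_{z=(x,y)\in\mathcal Z} f(z)\quad\text{s.t.}\quad h_i(z)\triangleq g_i(z)-g_i^*(z)\le\delta,\quad i=1,\dots,m. \tag{1}$$

Here $\mathcal Z=\mathcal X\times\mathbb R^{d_y}$, and $f,g_i$ are smooth and nonconvex. Follower $i$ controls a block $y_{B_i}$ of coordinates, in which $g_i$ satisfies the PŁ condition, and $g_i^*$ is the minimum of $g_i$ over that block. Blocks may overlap, and each $g_i$ may depend on all variables. Thus (1) includes multi-task constraints on a shared model, training pipelines of any depth, and optimization over the $\delta$-Nash equilibria of a game.

For $m=1$ this is the problem of Lu [1], whose concluding section asks for an extension beyond a single constraint. There is a real obstacle. One PŁ constraint qualifies itself, because its gradient has norm at least $\sqrt{2\mu\delta}$ wherever it is active. The gradients of two such constraints can cancel. For instance, the pair $(y\mp H(x))^2\le\delta$ encodes $H(x)^2\le\delta$ for an arbitrary function $H$. Multipliers can therefore be huge or fail to exist.

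We show that, along a suitably chosen trajectory, this can happen for only few tolerances. Suppose that the initial point is feasible for the tolerance $\delta_0$. For $J\subset[\delta_0,\infty)$ and a resolution $t>0$, define the **content**

$$\mathcal C_t(J)\triangleq\int_{\delta_0}^{\infty}\frac{ds}{t+d_J(s)},\qquad d_J(s)\triangleq\inf\{\delta-s:\ \delta\in J,\ \delta\ge s\}, \tag{2}$$

with $\inf\emptyset=\infty$. Let $\Delta$ be the initial objective gap. Informally, our result says that

> all tolerances in $J$ can simultaneously require $\Delta/(t\epsilon)$ gradient evaluations if and only if $\mathcal C_t(J)\lesssim\Delta/\epsilon$.

Table 1: Guarantees for KKT residual $\epsilon$. Residuals are not squared, so the rate $1/\epsilon$ of [1] reads $\epsilon^{-2}$. CQ: constraint qualification.

| Method | Constraints | Regularity needed | Tolerance | Rate |
|---|---|---|---|---|
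| SLM [1] | one PŁ gap | local regularity | fixed | $\widetilde O(\epsilon^{-2})$ |
| IVSP [3] | one Moreau gap | extended CQ | fixed | $\widetilde O(\epsilon^{-3})$ |
| LCPG [5] | many | uniform CQ | fixed | $O(\epsilon^{-2})$ |
| **SwLM** | many | none | most of an interval | $\Theta(\epsilon^{-2})$ |
| **SwLM** | many | none | most of a $\beta$-regular set | $\Theta(\epsilon^{-1-1/\beta})$ |
| **SwLM** | many | none | fixed, worst case | $e^{\Theta(1/\epsilon)}$ |

### 1.1 Related Work

**Bilevel Optimization.** Penalty [2] and Lagrangian [1] methods handle one PŁ value-function constraint. Alcantara, Inoue and Takeda [3] replace it by one relaxed Moreau-gap constraint under an extended CQ. Wang and Ma [4] give first-order methods for unrelaxed chains of implicit problems, with a hypergradient criterion. These works do not cover several arbitrarily coupled followers.

**Functional Constrained Optimization.** The rate $O(\epsilon^{-2})$ is known when a uniform CQ holds or a penalty parameter stays bounded [5, 6, 7]. Without such a hypothesis, the results we know either certify scaled or Fritz John-type conditions, or are slower and let the method choose the constraint violations [7, 8]. The closest algorithm is that of Boob, Deng and Lan [5], which also raises the constraint levels during the run. It assumes a CQ to bound the multipliers. We obtain the multiplier bound from the rise of the levels itself.

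**Generic Regularity.** Clarke [9] used monotonicity of the optimal value to show that inequality-constrained problems are calm for almost every right-hand side. Struwe's monotonicity trick [10] is a related idea in the calculus of variations. Bolte, Hochart and Pauwels [11] proved that semialgebraic constraints satisfy the Mangasarian-Fromovitz CQ at all but finitely many levels. These results give no dimension-free bound on the multipliers that an algorithm encounters. Our upper bound is an algorithmic and quantitative form of Clarke's observation, and our lower bound shows that this form is exact.

### 1.2 Main Contributions of This Work

▶ One run of the swept Lagrangian method (SwLM) returns feasible $\epsilon$-KKT points for all tolerances outside a set of content at most $2\Delta/\epsilon$. To our knowledge, this gives the first $O(\epsilon^{-2})$ guarantee for most prescribed tolerances without a CQ, even for ordinary smooth constraints.

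▶ Conversely, every set of content at most a small multiple of $\Delta/\epsilon$ can be made hard for all randomized algorithms. The number of queries matches the upper bound.

▶ Together these results give the exact rates in Table 1. They also show that two followers are already as hard as any number.

Complete proofs are in the supplementary material.

**Notations:** $z[u]$ is $z$ with $y_{B_i}$ replaced by $u$, where $i$ is clear from the context. $N_{\mathcal Z}$ is the normal cone, $\mathcal P_{\mathcal Z}$ is the projection, and $|J|$ is Lebesgue measure.

## 2 Swept First-Order Lagrangian Method

Let $L_f,L_g$ be the smoothness constants and $\mu\le L_g$ the PŁ constant. Put $\kappa=L_g/\mu$ and $L=3\kappa L_g$. Given an accuracy $\epsilon$ and a resolution $t$, set

$$\Lambda=\frac\epsilon t,\qquad M=L_f+\Lambda L,\qquad r=\frac{\epsilon}{13M},\qquad \sigma=\frac{3Mr^2}{\Lambda}. \tag{3}$$

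As in [1], the method has three layers and a cap $\Lambda$ on the dual variable.

### 2.1 Bottom-Layer

At the current center $z$, each follower keeps a vector $u_i$ with $h_i(z[u_i])\le Lr^2$. It is maintained by gradient steps of size $1/L_g$ on $g_i(z[\cdot])$.

- Initially we take $\lceil\kappa\log_+(\delta_0/(Lr^2))\rceil$ steps from $y^0_{B_i}$.
- When the center moves by $d$, we take $\lceil\kappa\log(3\kappa\|d\|^2/r^2)\rceil$ steps from the previous $u_i$.

This gives the affine models

$$\widehat h_i(z')=g_i(z)-g_i(z[u_i])+\langle v_i,z'-z\rangle,\qquad v_i=\nabla g_i(z)-\nabla g_i(z[u_i]). \tag{4}$$

### 2.2 Medium-Layer

At a level $s$, we compute a saddle point $(z^+,\lambda)$ of

$$\min_{z'\in\mathcal Z}\ \max_{\lambda\ge0,\ \|\lambda\|_1\le\Lambda}\ f(z)+\langle\nabla f(z),z'-z\rangle+\sum_i\lambda_i\big(\widehat h_i(z')-s\big)+\frac{11M}{2}\|z'-z\|^2. \tag{5}$$

This is the classical prox-linear step for an exact penalty [6, 12]. It is a convex problem that uses no oracle calls, and $z^+=\mathcal P_{\mathcal Z}[z-(\nabla f(z)+\sum_i\lambda_iv_i)/(11M)]$.

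### 2.3 Top-Layer

The level rises from about $\delta_0$ to any chosen $\delta_1>\delta_0$. The oracles are called again only when the center moves.

---
**Algorithm 1** Swept first-order Lagrangian Method (SwLM)

1. Set $z=z^0$ and build the models (4).
2. **For** $k=1,\dots,\lfloor(\delta_1-\delta_0)/\sigma\rfloor+1$:
   - Set $s_k=\delta_0+(k-2)\sigma$ and solve (5) at level $s_k$.
   - **While** $\|z^+-z\|>r$: move $z\leftarrow z^+$, rebuild (4), and solve (5) again.
   - Record $(z^k,\lambda^k)=(z^+,\lambda)$.

---

We say that level $k$ **serves** the tolerance $\delta$ if

$$\|\lambda^k\|_1<\Lambda,\qquad \delta\ge s_k+\sigma,\qquad \|\lambda^k\|_1(\delta-s_k+\sigma)\le\epsilon. \tag{6}$$

In that case the output for $\delta$ is $(z^k,\lambda^k)$. The **exceptional set** $E$ consists of the $\delta\in[\delta_0,\delta_1]$ that no level serves. It can be read off from the run.

## 3 Theoretical Convergence Results

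### 3.1 Assumptions

- **A1.** (Smoothness) $\nabla f$ and $\nabla g_i$ are Lipschitz with constants $L_f$ and $L_g$ on $\mathcal X^\circ\times\mathbb R^{d_y}$, for some open convex $\mathcal X^\circ\supset\mathcal X$.
- **A2.** (Convexity) $\mathcal X$ is closed and convex.
- **A3.** (Initialization) $z^0\in\mathcal Z$ satisfies $\max_ih_i(z^0)\le\delta_0$ and $f(z^0)-\inf_{\mathcal Z}f\le\Delta$.
- **A4.** (PŁ condition) $\|\nabla_{y_{B_i}}g_i\|^2\ge2\mu h_i$ on $\mathcal X^\circ\times\mathbb R^{d_y}$.

*Remark 1.* Some condition like A3 is necessary, since (1) may be infeasible for small $\delta$. Suppose the blocks are disjoint and each $g_i$ is independent of the later blocks. Then gradient descent on the followers, in order, gives such a point for any $\delta_0>0$.

**Definition 1.** A pair $(z,\lambda)\in\mathcal Z\times\mathbb R^m_+$ is an *$\epsilon$-KKT pair for $\delta$* if

$$\operatorname{dist}\Big(0,\nabla f(z)+\sum_i\lambda_i\nabla h_i(z)+N_{\mathcal Z}(z)\Big)\le\epsilon,\qquad \max_ih_i(z)\le\delta,\qquad\sum_i\lambda_i|h_i(z)-\delta|\le\epsilon.$$

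An oracle call returns the value and gradient of one function at one point of $\mathcal Z$. The *cost* of an algorithm is the largest number of calls that it makes to any one of $f,g_1,\dots,g_m$.

### 3.2 Convergence Rates of SwLM

**Theorem 1.** *(Few Tolerances Are Hard) Suppose that A1-A4 hold, $t>0$ and $0<\epsilon\le\min\{L_f,\Delta\}$. Then SwLM returns an $\epsilon$-KKT pair for every $\delta\in[\delta_0,\delta_1]\setminus E$, where*

$$\mathcal C_t(E)\le\frac{2\Delta}{\epsilon}.$$

*The center moves at most*

$$N=113\Big(\frac{L_f\Delta}{\epsilon^2}+\frac{L\Delta}{t\epsilon}\Big)$$

*times, and the cost is $O\big(N\kappa\log(3\kappa)+\kappa\log_+(\delta_0/(Lr^2))\big)$.*

**Corollary 1.** *Under A1-A4, with $L_f,L_g,\mu,\Delta,\delta_0$ fixed, the following hold.*

1. *For every $\Lambda\ge1$, one run of cost $O(\Lambda\epsilon^{-2})$ serves all $\delta\in[\delta_0,\delta_1]$ outside a set of measure $2\Delta/\Lambda$.*
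2. *For almost every $\delta>\delta_0$, cost $O(\epsilon^{-2}\log^2(1/\epsilon))$ suffices for all small enough $\epsilon$.*
3. *For each $q>2$ and every $\delta>\delta_0$ outside a set of Hausdorff dimension at most $1/(q-1)$, cost $O(\epsilon^{-q})$ suffices for all small enough $\epsilon$.*

*Remark 2.* The PŁ condition is used only to show that $h_i$ is smooth and to build (4). The results therefore hold for arbitrary constraints $h_i(z)\le\delta$ with $L$-Lipschitz gradients, using exact linearizations. The cost is then at most $N+1$.

*Remark 3.* Let $m=1$, $\|\nabla_yf\|\le\ell_f$ and $4\sigma\le\delta_0$. If $\lambda^k=\Lambda$, the proof of Lemma 2 gives $h_1(z^k)\ge\delta_0/2$, so stationarity and A4 imply $\Lambda\sqrt{\mu\delta_0}\le\ell_f+\epsilon$. A larger cap is never reached, and then $E$ is empty. This explains why exceptional tolerances do not appear in [1].

### 3.3 Matching Lower Bounds

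**Theorem 2.** *(Every Set of Small Content Can Be Hard) There are absolute constants $c,\bar L>0$ with the following property. Let $0<4t\le\delta_0\le1$ and $0<\epsilon\le\min\{1,c\Delta\}$. Let $J\subset[2\delta_0,3\delta_0]$ be nonempty and compact, with*

$$\mathcal C_t(J)\le\frac{c\Delta}{\epsilon}.$$

*Then there is a distribution over instances satisfying A1-A4, with $m=2$, $d_y=1$, $\mu=1$, $L_f=L_g=\bar L$ and $\mathcal X$ compact, such that for every $\delta\in J$ the following holds. Any randomized algorithm that makes fewer than $c\Delta/(t\epsilon)$ oracle calls outputs an $\epsilon$-KKT pair for $\delta$ with probability at most $1/100$. This remains true if feasibility is weakened to $\max_ih_i\le4\delta_0$.*

The distribution does not depend on $\delta$, while the algorithm may.

Now fix the constants of Theorem 2, let $\Delta=1$, and allow any $m$ and any dimensions. Let $\pi$ be a probability measure on $[2\delta_0,3\delta_0]$ and let $p\in(0,1/2]$. Define $\mathcal N(\epsilon)$ as the least cost with which some algorithm, given $\delta\sim\pi$, succeeds with probability at least $1-p$ on every instance. Call $\pi$ *$\beta$-regular* if it gives mass $\Theta(s^\beta)$ to every interval of radius $s\le\delta_0$ centered in its support.

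**Corollary 2.** *(Exact Rates) As $\epsilon\to0$,*

$$\mathcal N(\epsilon)=\begin{cases}\Theta\big(1/(p\,\delta_0\,\epsilon^2)\big)&\text{if }\pi\text{ is uniform},\\ \Theta\big(\epsilon^{-1-1/\beta}\big)&\text{if }\pi\text{ is }\beta\text{-regular},\ 0<\beta\le1,\\ \exp(\Theta(1/\epsilon))&\text{if }\pi\text{ is a point mass}.\end{cases}$$

*The constants are absolute in the first and third cases. In the second they depend on $\pi$ and $p$.*

## 4 Proof Sketch

### 4.1 Descent Lemmas

Raising the level lowers the value of (5) at a rate given by the multiplier. Since the total descent is about $\Delta$, the multipliers have a bounded integral. This bound takes the place of the dual error bound in [1]. Both lemmas below assume the hypotheses of Theorem 1.

**Lemma 1.** *(Multiplier Budget) Algorithm 1 terminates, and*

$$\sum_k\sigma\|\lambda^k\|_1\le2\Delta,\qquad\sum_{\rm moves}\|z^+-z\|^2\le\frac{2\Delta}{3M}.$$

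**Lemma 2.** *(Certificates) If level $k$ serves $\delta$, then $(z^k,\lambda^k)$ is an $\epsilon$-KKT pair for $\delta$.*

An unserved $\delta$ forces the multiplier at each earlier level $s$ to be at least about $\epsilon/(t+\delta-s)$. Integrating this lower bound produces the content (2).

### 4.2 Hard Instances

For the converse, we build a trade-off between objective and constraint whose slope at level $s$ is of order $\epsilon/(t+\operatorname{dist}(s,J))$. At $\delta\in J$ this forces a multiplier of order $\epsilon/t$. We then add a small hard function to the constraint, and the multiplier amplifies it.

The usual hard function of Carmon et al. [13] is not enough here. It decreases steadily along its chain, so progress would soon shift the constraint away from $J$. We need an arbitrarily long chain that stays bounded. We obtain one by resetting the chain after each block and letting the objective pay for the reset.

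**Lemma 3.** *(Bounded Chain) There is an absolute constant $C_1$ such that, for all $t\in(0,1/4]$ and integers $K\ge1$, there are $D\ge K/(2t)$ and smooth $G,W:\mathbb R^D\to\mathbb R$ with $W(0)=0$ and the following properties.*

1. *$|G|\le12$, $\|\nabla G\|\le C_1t^{-1/2}$ and $\|\nabla^2G\|\le C_1/t$. Also $|W|\le C_1K$, $\|\nabla W\|\le C_1\sqrt K$ and $\|\nabla^2W\|\le C_1$.*
2. *On the set where $|\xi_j|<t/2$ for all $j\ge k$, neither function depends on $\xi_{k+1},\dots,\xi_D$.*
3. *If $|\xi_D|<2$ and $\theta\in[4,9]$, then some $j$ has $|\xi_j|<2$ and $\theta\,\partial_jG(\xi)+\partial_jW(\xi)\le-2$.*

## 5 Concluding Remarks

With several constraints, the $\epsilon^{-2}$ rate survives for most tolerances without any regularity assumption. The content (2) describes which sets of tolerances can be exceptions.

Our bounds count oracle calls. SwLM also solves about $(\delta_1-\delta_0)/\sigma+N$ convex subproblems, which is $O(\epsilon^{-2})$ for fixed $\Lambda$ and $\delta_1$. The hard instances have constant $\kappa$, and they depend on $\epsilon$, as is usual in oracle complexity. We therefore do not settle the optimal dependence on $\kappa$, or whether parts 2 and 3 of Corollary 1 are sharp on a single fixed instance.

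# Supplementary Material

## A Preliminaries

Let $\mathcal S_i(z)$ be the set of minimizers of $g_i(z[\cdot])$. We use three published consequences of A1 and A4.

- Quadratic growth holds: $h_i(z[u])\ge\frac\mu2\operatorname{dist}(u,\mathcal S_i(z))^2$ [14, Theorem 2].
- A gradient step of size $1/L_g$ in $u$ multiplies $h_i(z[u])$ by at most $1-1/\kappa$ [14, Theorem 1].
- The function $g_i^*$ is differentiable, with $\nabla g_i^*(z)=\nabla g_i(z[u^*])$ for every $u^*\in\mathcal S_i(z)$ [15, Lemma A.5].

Quadratic growth and A4 give $\operatorname{dist}(u,\mathcal S_i(z))\le\|\nabla_{y_{B_i}}g_i(z[u])\|/\mu$. Hence each point of $\mathcal S_i(z)$ lies within $\kappa\|z-z'\|$ of $\mathcal S_i(z')$. It follows that $\nabla h_i$ is Lipschitz with constant $L_g(2+\kappa)\le L$.

**Lemma 4.** *The bottom layer maintains $h_i(z[u_i])\le Lr^2$. Consequently $\widehat h_i(z)\le h_i(z)$ and $\|v_i-\nabla h_i(z)\|\le Lr$. Moreover, for all $z'\in\mathcal Z$,*

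$$|h_i(z')-\widehat h_i(z')|\le\tfrac52L\max\{r,\|z'-z\|\}^2. \tag{7}$$

*Proof.* The initial gap is at most $\delta_0$, so the first inner loop suffices. Suppose the invariant holds and the center moves by $d$, where $\|d\|>r$. Smoothness gives $\|\nabla_{y_{B_i}}g_i(z[u_i])\|^2\le2L_gLr^2$. By A4,

$$h_i(z^+[u_i])\le\frac{(\sqrt{2L_gL}\,r+L_g\|d\|)^2}{2\mu}\le3\kappa L\|d\|^2.$$

The prescribed number of steps restores the invariant.

We have $h_i(z)-\widehat h_i(z)=h_i(z[u_i])\in[0,Lr^2]$. Taking $u^*\in\mathcal S_i(z)$ nearest to $u_i$ gives

$$\|v_i-\nabla h_i(z)\|\le L_g\|u_i-u^*\|\le r\sqrt{2\kappa L_gL}\le Lr.$$

The left side of (7) is thus at most $Lr^2+Lr\|z'-z\|+\frac L2\|z'-z\|^2$. ∎

## B Convergence Analysis

From (3) and $\epsilon\le L_f\le M$ we have

$$\sigma\ge3Lr^2,\qquad3\sigma\Lambda=\frac{9\epsilon^2}{169M}\le\epsilon,\qquad 3\sigma\le t. \tag{8}$$

### B.1 Proof of Lemma 1

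Let $P_s=f+\Lambda[\max_ih_i-s]_+$. Let $Q_s(z')$ be the objective of (5) after maximizing over $\lambda$. With $d=z'-z$, A1 and (7) give

$$Q_s(z')\ge P_s(z')+\tfrac{11}2M\|d\|^2-\tfrac52M\max\{r,\|d\|\}^2. \tag{9}$$

In particular, the value of (5) is always at least $\inf f-\sigma\Lambda$.

Consider a move, so that $\|d\|>r$ at $z'=z^+$. The rebuilt model has value at most $P_s(z^+)$ at its own center, because $\widehat h_i\le h_i$ there. By (9), the move lowers the value of (5) by at least $3M\|d\|^2\ge\sigma\Lambda$. So every while loop terminates.

Let $V_k$ be the value of (5) at the end of level $k$. Let $V_0$ be its value for the initial model at $s_0=\delta_0-2\sigma$. By A3, $V_0\le f(z^0)+2\sigma\Lambda$. Hence the total decrease of $V_k$ is at most $\Delta+3\sigma\Lambda\le2\Delta$. Raising $s$ never increases the value of (5), so the second inequality of the lemma follows.

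For the first inequality, it suffices to show

$$V_{k-1}-V_k\ge\sigma\|\lambda^k\|_1.$$

If level $k$ contains a move, the left side is at least $\sigma\Lambda$, and we are done. Otherwise both values come from the same model. In the problem at level $s_{k-1}$, fix $\lambda=\lambda^k$ and minimize over $z'$. This gives a lower bound on $V_{k-1}$. By the saddle property at level $s_k$, that lower bound equals $V_k+\sigma\|\lambda^k\|_1$. ∎

### B.2 Proof of Lemma 2

Let $z$ be the center at the end of level $k$, so $\|z^k-z\|\le r$. Optimality in (5) gives

$$0\in\nabla f(z)+\sum_i\lambda_i^kv_i+11M(z^k-z)+N_{\mathcal Z}(z^k).$$

Since $\|v_i-\nabla h_i(z^k)\|\le2Lr$, the stationarity residual at $z^k$ is at most $L_fr+2\Lambda Lr+11Mr\le\epsilon$.

By (7) and (8), $|h_i(z^k)-\widehat h_i(z^k)|\le\sigma$. Optimality of $\lambda^k$ implies $\widehat h_i(z^k)\ge s_k$ whenever $\lambda_i^k>0$, so $h_i(z^k)\ge s_k-\sigma$ for those $i$.

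If $\|\lambda^k\|_1<\Lambda$, optimality also implies $\widehat h_i(z^k)\le s_k$ for all $i$. Under (6) we therefore have $h_i(z^k)\le s_k+\sigma\le\delta$ and

$$\sum_i\lambda_i^k|h_i(z^k)-\delta|\le\|\lambda^k\|_1(\delta-s_k+\sigma)\le\epsilon.\qquad∎$$

### B.3 Proof of Theorem 1

The intervals $I_k=[s_k+\sigma,s_k+2\sigma)$ cover $[\delta_0,\delta_1]$. Take $s\in I_k$ and $\delta\in E$ with $\delta\ge s$. Since (6) fails, either $\|\lambda^k\|_1=\epsilon/t$ or $\|\lambda^k\|_1>\epsilon/(\delta-s+3\sigma)$. By (8), both cases give $\|\lambda^k\|_1\ge\epsilon/(t+\delta-s)$. Optimizing over $\delta$ and integrating over $s$, we get

$$\epsilon\,\mathcal C_t(E)\le\sum_k\sigma\|\lambda^k\|_1\le2\Delta.$$

Lemma 2 handles the tolerances outside $E$.

Lemma 1 gives $\sum_{\rm moves}\|d\|^2/r^2\le113M\Delta/\epsilon^2=N$. Each term exceeds one, so there are at most $N$ moves. A move takes one call to $f$ and at most $3+\kappa\log(3\kappa)+\kappa\|d\|^2/r^2$ calls to each $g_i$. Summing and adding the initialization gives the stated cost. ∎

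## C Lower Bounds

Constants in $O(\cdot)$ are absolute throughout this section.

### C.1 Proof of Lemma 3

**Links.** Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\Phi=2+\arctan$. Following [13], put

$$\chi(a,b)=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b).$$

Then $|\chi|\le4$, its first and second derivatives are bounded, and both partial derivatives are nonpositive. Moreover, $\chi=0$ when $|a|\le1/2$, and $\partial_b\chi\le-1/2$ when $|a|\ge1\ge|b|$.

**Blocks.** Choose an integer $e$ with $2^{-e}\in[t,2t)$, and let $n=2^e+e\in[1/(2t),2/t]$. Define lengths $l_1,\dots,l_n$ as follows. The first $2^e$ equal $2^{-e}$, and each later one doubles its predecessor. Then $l_n=1$ and $\sum_il_i\le3$. For $\xi\in\mathbb R^n$, set

$$F(\xi)=\sum_{i=1}^nl_i\,\chi(\xi_{i-1}/l_{i-1},\,\xi_i/l_i),\qquad \xi_0/l_0\triangleq1.$$

We have $|F|\le12$. All partial derivatives of $F$ are nonpositive and $O(1)$, and its Hessian is tridiagonal with entries $O(1/t)$. If $i$ is the first index with $|\xi_i|<l_i$, then $\partial_iF\le-1/2$.

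**Resets.** Let $D=Kn$ and write $\xi=(\xi^1,\dots,\xi^K)$. Put $\gamma(a)=\Psi(|a|/2)$ and $\gamma_b=\gamma(\xi_n^b)$, and define

$$G(\xi)=\sum_{b=1}^K\alpha_bF(\xi^b),\qquad\alpha_b=(1-\gamma_b)\prod_{i<b}\gamma_i.$$

The weights are nonnegative and sum to at most one, so $|G|\le12$. They are affine in each $\gamma_j$, and for $j<k$,

$$\sum_b\Big|\frac{\partial\alpha_b}{\partial\gamma_j}\Big|\le2\prod_{i<j}\gamma_i,\qquad\sum_b\Big|\frac{\partial^2\alpha_b}{\partial\gamma_j\partial\gamma_k}\Big|\le2\prod_{i<k,\ i\ne j}\gamma_i.$$

In particular, every partial derivative of $G$ is bounded by an absolute constant $C_0$.

Since $\gamma\le1$ and $\gamma''$ is bounded, $(\gamma')^2=O(1-\gamma)$. Also

$$\sum_j(1-\gamma_j)\prod_{i<j}\gamma_i\le1,\qquad\sum_{j<k}(1-\gamma_j)(1-\gamma_k)\prod_{i<k,\ i\ne j}\gamma_i\le1.$$

Indeed, these are the probabilities of at least one and at least two failures in independent trials with success probabilities $\gamma_i$.

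It follows that the Jacobian of $\alpha$ has Frobenius norm $O(1)$, and that $\sum_bF(\xi^b)\nabla\alpha_b$ has norm $O(1)$. The matrix $\sum_bF(\xi^b)\nabla^2\alpha_b$ has bounded diagonal entries, and its off-diagonal part has Frobenius norm $O(1)$. Finally, the gradients of the functions $F(\xi^b)$ are mutually orthogonal, with norms $O(t^{-1/2})$. The product rule now gives the bounds on $G$ in part 1.

Fix a smooth, odd, nondecreasing $\omega$ that vanishes on $[0,1/2]$, has slope one on $[1,2]$, and is constant on $[3,\infty)$. Define

$$W(\xi)=-(9C_0+2)\sum_b\omega(\xi_n^b).$$

The bounds on $W$ are immediate.

**Part 2.** Number the coordinates consecutively and consider a link with index $j>k$. Its predecessor has absolute value below $t/2$, and every length is at least $t$. If $j$ is not the first index of a block, the link vanishes. If it is, the weight of that block vanishes. The functions $\gamma$ and $\omega$ also vanish at all coordinates with index at least $k$.

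**Part 3.** Let $b$ be the first block with $|\xi_n^b|<2$, so that $\gamma_i=1$ for $i<b$.

If $|\xi_n^b|\ge1$, then in this coordinate $\theta\,\partial G+\partial W\le9C_0-(9C_0+2)=-2$.

If $|\xi_n^b|<1$, then $G$ locally equals $F(\xi^b)$ as a function of block $b$. At the first $i$ with $|\xi_i^b|<l_i$, we have $\theta\,\partial G\le-2$ and $\partial W\le0$. ∎

### C.2 Proof of Theorem 2

**Step 1: the instance.** Let $S$ solve

$$S'(a)=t+\operatorname{dist}(S(a),J),\qquad S(0)=\delta_0/2,$$

and define $\bar a$ by $S(\bar a)=5\delta_0$. Near $[0,\bar a]$ we have $t\le S'\le4\delta_0$, and $S'$ is $4\delta_0$-Lipschitz. We claim that

$$\bar a=\int_{\delta_0/2}^{5\delta_0}\frac{ds}{t+\operatorname{dist}(s,J)}\le3\,\mathcal C_t(J)+2. \tag{10}$$

To see this, compare the integrand with that of (2).

- They agree on $[\delta_0,\min J]$ and on $J$.
- A gap of $J$ of length $l$ contributes $2\log(1+l/(2t))$. This is at most twice its contribution to (2).
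- The interval $[\max J,4\delta_0]$ contributes at most twice as much as $[\delta_0,\min J]$.
- The two remaining end pieces contribute at most $3/2$.

Apply Lemma 3 with $K=\lfloor\Delta/(2C_1\epsilon)\rfloor$. Let $U\in\mathbb R^{d\times D}$ have uniformly random orthonormal columns, where $d$ is chosen in Step 5. Write $x=(a,w)$ and $\xi=U^\top w$. Take

$$\mathcal X=[0,\bar a]\times\{w:\|w\|\le R\},\qquad R=4\big(9C_1t^{-1/2}+C_1\sqrt K+1\big).$$

Fix a smooth bounded $\zeta_0$ with bounded derivative, such that $\zeta_0(v)=v$ on $[-6,6]$ and $|\zeta_0''|\le1/5$. Put $\zeta(y)=\sqrt{\delta_0}\,\zeta_0(y/\sqrt{\delta_0})$ and define

$$\varphi(x)=S(a)+\frac t{12}G(\xi),\qquad H=\sqrt\varphi,$$

$$f=\epsilon\,\big(W(\xi)-104a\big),\qquad g_\pm=y^2\mp2H(x)\zeta(y).$$

Both followers control the scalar $y$. The initial point is $z^0=0$.

**Step 2: the assumptions hold.** We have $|\varphi-S|\le t$. Hence $\varphi\ge\delta_0/4$ on $\mathcal X$, and $\varphi\in[\delta_0/5,6\delta_0]$ on a convex neighborhood of $\mathcal X$.

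By Lemma 3, $\|\nabla\varphi\|=O(\sqrt{\delta_0})$ and $\nabla\varphi$ is $O(1)$-Lipschitz. So $\|\nabla H\|=O(1)$, and $\nabla H$ is $O(\delta_0^{-1/2})$-Lipschitz. Since $|\zeta|=O(\sqrt{\delta_0})$ and $\partial_y^2g_\pm\in[1,3]$, the functions $g_\pm$ are $O(1)$-smooth and $1$-strongly convex in $y$. The function $f$ is $O(1)$-smooth because $\epsilon\le1$.

The minimizers of $g_\pm$ are $y=\pm H$, so

$$h_\pm=(H\mp y)^2\qquad\text{for }|y|\le6\sqrt{\delta_0}.$$

In particular, $h_\pm(z^0)=\varphi(0)\le\delta_0$. By (10), for small enough $c$,

$$f(z^0)-\inf_{\mathcal Z}f\le104\epsilon(3\mathcal C_t(J)+2)+\Delta/2\le\Delta.$$

For small enough $c$ we also have $K\ge1$ and $D\ge c\Delta/(t\epsilon)$.

**Step 3: the multiplier has order $\epsilon/t$.** Let $\delta\in J$. Let $(z,\lambda_\pm)$ be an $\epsilon$-KKT pair for $\delta$, with feasibility weakened to $h_\pm\le4\delta_0$.

Convexity in $y$ gives $|H\mp y|\le2\sqrt{\delta_0}$. Thus $|y|<6\sqrt{\delta_0}$ and $\varphi\le4\delta_0$, which implies $a<\bar a$. Put

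$$T_\pm=\lambda_\pm(H\mp y),\qquad\bar\lambda=(T_++T_-)/H.$$

Then $\sum_\pm\lambda_\pm\nabla_xh_\pm=\bar\lambda\nabla\varphi$. Stationarity in $y$ and in $a$ gives

$$|T_+-T_-|\le\epsilon/2,\qquad\bar\lambda S'(a)\ge103\epsilon. \tag{11}$$

The second inequality also holds at $a=0$, where the normal cone is $(-\infty,0]$.

Since $S'\le4\delta_0$, $H\ge\sqrt{\delta_0}/2$ and $\delta_0\le1$, we get $T_++T_-\ge12\epsilon$. So each $T_\pm$ is at least $\bar\lambda H/3$, and in particular $H\mp y>0$. Complementarity now gives

$$\epsilon\ge\sum_\pm\lambda_\pm\big|(H\mp y)^2-\delta\big|\ge\sum_\pm T_\pm\big|H\mp y-\sqrt\delta\big|\ge\tfrac23\bar\lambda H\big|H-\sqrt\delta\big|.$$

As $H+\sqrt\delta\le4.5H$, it follows that $\bar\lambda|\varphi-\delta|\le7\epsilon$.

Because $\delta\in J$, we have $S'(a)\le2t+|\varphi-\delta|$. Then (11) yields $\bar\lambda t\ge48\epsilon$. Consequently $|\varphi-\delta|\le t$ and $S(a)\ge2\delta_0-2t>S(0)$. So $a$ is an interior point, and stationarity gives $\bar\lambda t\le\bar\lambda S'(a)\le105\epsilon$. We conclude that

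$$\theta\triangleq\frac{\bar\lambda t}{12\epsilon}\in[4,9].$$

**Step 4: the chain must be completed.** Stationarity in $w$ says that

$$\big\|\epsilon\,U(\theta\nabla G+\nabla W)+\nu w\big\|\le\epsilon$$

for some $\nu\ge0$, where $\nu=0$ unless $\|w\|=R$. The choice of $R$ forces $\nu\le\epsilon/4$.

Suppose $|\xi_D|<2$, and take $j$ from part 3 of Lemma 3. The component of the vector above along the $j$th column of $U$ is at most $-2\epsilon+2\nu\le-3\epsilon/2$. This is a contradiction. Hence every such pair has $|\xi_D|\ge2$.

**Step 5: one query reveals one link.** We use the random rotation argument of [13]. Fix the algorithm's random seed, and treat its output as a final query. There are at most $D$ queries.

Consider a simulated run in which the $k$th query is answered by the instance with $\xi_{k+1},\dots,\xi_D$ replaced by zero. In this run, the $k$th query $w_k$ depends only on the columns $U_1,\dots,U_{k-1}$. Given these columns, each $U_j$ with $j\ge k$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives

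$$\Pr\big(|\langle U_j,w_k\rangle|\ge t/2\big)\le\frac{4R^2}{(d-D)t^2}.$$

Take $d\ge D+400D^2R^2/t^2$. By a union bound, with probability at least $99/100$ none of these events occurs.

In that case, part 2 of Lemma 3 shows that all simulated values and gradients equal the true ones. By induction, the real run coincides with the simulated run. Its output has $|\xi_D|<t/2$, so by Step 4 it is not part of an $\epsilon$-KKT pair. ∎

## D Proofs of the Corollaries

We first record four properties of the content.

- **(a)** It is monotone in $J$, and $\mathcal C_t(J)\ge|J|/t$.
- **(b)** For an interval, $\mathcal C_t([\delta,\delta+l])=l/t+\log(1+(\delta-\delta_0)/t)$.
- **(c)** A set $J$ is covered by at most $2\mathcal C_t(J)+1$ intervals of radius $t$. To see this, take a maximal $t$-separated subset of $J$. All but at most one of its points $\delta$ satisfy $\delta\ge\delta_0+t$. The intervals $(\delta-t,\delta]$ are disjoint, and each contributes at least $1/2$ to (2).
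- **(d)** If $J$ is the support of a $\beta$-regular measure, then $\mathcal C_t(J)=O(t^{-\beta})$. Indeed, $J$ is covered by $O(s^{-\beta})$ intervals of radius $s$, so $|\{d_J\le s\}|=O(s^{1-\beta})$. Summing over the dyadic scales $s=2^kt$ gives $O(\sum_k(2^kt)^{-\beta})$.

### D.1 Proof of Corollary 1

By (a) and Theorem 1, $|E|\le2\Delta t/\epsilon=2\Delta/\Lambda$. This is part 1.

For the other parts, run SwLM with $\epsilon_j=2^{-j}$ and $\delta_1=\delta_0+j$. Let $E_j$ be the exceptional set of run $j$, and use this run for accuracies in $[\epsilon_j,2\epsilon_j)$.

With $\Lambda_j=j^2$, we have $\sum_j|E_j|<\infty$. By the Borel-Cantelli lemma, almost every $\delta$ lies in only finitely many $E_j$. This is part 2.

With $t_j=\epsilon_j^{q-1}$, the cost is $O(\epsilon_j^{-q})$. By (c), $E_j$ is covered by $O(2^j)$ intervals of radius $t_j$. The series $\sum_j2^jt_j^\alpha$ converges for every $\alpha>1/(q-1)$. Hence $\limsup_jE_j$ has Hausdorff dimension at most $1/(q-1)$. This is part 3. ∎

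### D.2 Proof of Corollary 2

For an upper bound, it suffices to choose $t$ so that $\pi(E)\le p$. For a lower bound, it suffices to apply Theorem 2 to a set with $\pi(J)\ge2p$. The average failure probability then exceeds $p$, so it exceeds $p$ on some instance. With three functions, the total number of calls is at most three times the cost. In each case below $t=O(\epsilon)$, so both bounds have order $1/(t\epsilon)$.

*Uniform measure.* For the upper bound, take $t=p\delta_0\epsilon/2$ and use (a). For the lower bound, take $J=[2\delta_0,(2+2p)\delta_0]$ and $t=4p\delta_0\epsilon/c$. By (b), $\mathcal C_t(J)=c/(2\epsilon)+o(1/\epsilon)$.

*Regular measure.* By (c), $\pi(E)=O(t^\beta/\epsilon)$. So a small multiple of $\epsilon^{1/\beta}$ is a valid choice of $t$ for the upper bound. By (d), a large multiple of $\epsilon^{1/\beta}$ is a valid choice for the lower bound, with $J$ the support of $\pi$.

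*Point mass at $\delta$.* For $t=\delta_0e^{-2/\epsilon}$, (b) gives $\mathcal C_t(\{\delta\})>2/\epsilon$, so $\delta\notin E$. For $t=4\delta_0e^{-c/\epsilon}$ and small $\epsilon$, (b) gives $\mathcal C_t(\{\delta\})\le c/\epsilon$, so Theorem 2 applies. ∎
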